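# REDUNDANCY IN PARAMETERIZED QUANTUM CIRCUITS: PAULI SPARSITY AND EXACT CLASSICAL COMPUTATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Jacobian kernel of a parameterized quantum circuit (PQC) records its redundant parameter directions and determines its effective dimension. General methods for finding this kernel simulate the circuit in exponential time or estimate the Jacobian on quantum hardware. We show that neither is needed for the unitary Jacobian of any circuit built from Clifford gates and $p$ independently parameterized Pauli rotations, although such circuits are universal. The reason is a sparsity theorem: at each time step, all redundancies at all generic parameter values are supported on one set of at most $p^2/4$ Pauli strings, whatever the width and depth. A classical algorithm then computes the exact kernel, nonlinear redundancies included, in $O(p^6\log p)$ arithmetic operations at every point of maximal rank. The effective dimension, an optimal set of gates to delete, and the accessible dimension of any two-qubit-gate architecture are therefore computable in randomized polynomial time. For typical inputs and readouts, the same kernel is that of the quantum Fisher information and of the measurement Jacobian. Finally, the problem becomes NP-hard at singular points or with shared parameters. The latter result confirms a conjecture of van de Wetering, Yeung, Laakkonen, and Kissinger.

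## 1 INTRODUCTION

A circuit with $p$ trainable angles can have far fewer than $p$ degrees of freedom. The true number is the generic rank of a Jacobian. Versions of this rank measure expressivity (Funcke et al., 2021; Haug et al., 2021), mark the onset of overparametrization (Larocca et al., 2023), and give lower bounds on exact circuit complexity (Haferkamp et al., 2022).

**Inactive Directions.** Anonymous (2026) characterizes conservation laws of PQC training through the kernel of the measurement Jacobian. That work separates directions which leave the unitary unchanged from those which the readout cannot see. For commuting circuits, and for a class of two-layer Clifford circuits, it finds the kernel explicitly and uses it to reduce the cost of measuring gradients. Its two-layer calculation involves only three propagated Pauli strings. This raises the question of whether the redundancies of a deep circuit can also be found without simulating it.

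**Challenges.** In a deep circuit, one column of the Jacobian typically has exponentially many Pauli coefficients. Even the Gram matrix of the columns is hard to evaluate exactly (Theorem 5.1). The two familiar shortcuts are incomplete. Rotation merging misses nonlinear redundancies, which can involve every gate (Example 2.2). Evaluation at Clifford angles can underestimate the rank at every such point (Example 2.3).

Our starting point is that a redundancy crossing a time step must lie in two small subspaces. One depends only on the earlier angles and the other only on the later angles. Two independently moving subspaces can keep intersecting only inside a fixed space of small dimension.

**Contribution.** We prove three groups of results.

(i) In every PQC with unshared parameters, the generic unitary redundancies crossing a time step lie in a fixed operator space of dimension at most $p^2/4$. For Clifford gates and Pauli rotations, this space is spanned by Pauli strings (Theorems 3.1 and 3.2).

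(ii) For the latter circuits, at any width and depth, the generic kernel is exactly computable in classical polynomial time (Theorem 4.1). This gives optimal pruning, accessible dimensions, and gradient reconstruction.

(iii) Unless $\mathrm P=\mathrm{NP}$, neither genericity nor independence of the parameters can be dropped (Theorem 5.1).

The results cover the first source of inactive directions in the worst case. For the second source, they are exact for Pauli readouts with a small commutant and for typical inputs and readouts. We do not obtain an exact polynomial-time algorithm for one worst-case Pauli readout or one worst-case input state.

**Notation.** There are $n$ qubits and $d=2^n$. The real space $\mathrm{Herm}(d)$ of Hermitian matrices has as a basis the Pauli strings $\{I,X,Y,Z\}^{\otimes n}$. The *support* of an operator is the set of strings with nonzero coefficient. We write $e_a$ for the standard basis vectors of $\mathbb R^p$.

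**Organization.** Section 2 defines redundancies. Section 3 states the sparsity theorems, and Section 4 gives the algorithm and its consequences. Section 5 treats hardness, and Section 6 concludes. Related work and all proofs are in the appendix.

## 2 PRELIMINARIES

### 2.1 Circuits

Consider a circuit of fixed gates and $p$ one-parameter gates, each with its own angle. Moving the fixed gates to the output conjugates the generators. After absorbing those gates into the readout, the circuit is

$$U(\theta)=R_p(\theta_p)\cdots R_1(\theta_1),\qquad R_a(\theta_a)=e^{-i\theta_aH_a/2},\qquad H_a\in\mathrm{Herm}(d).\tag{1}$$

We call (1) a *Pauli circuit* if each $H_a$ is a nonidentity Pauli string $P_a$. Any circuit of Clifford gates and Pauli rotations is brought to this form in polynomial time, with signs absorbed into the angles. Examples include Basic Entangler and Strongly Entangling circuits of every depth. Conjugation by $R_a$ fixes a string $Q$ that commutes with $P_a$. Otherwise,

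$$R_aQR_a^\dagger=\cos\theta_a\,Q+\sin\theta_a\,(-iP_aQ),\tag{2}$$

where $-iP_aQ$ is a Pauli string up to sign.

### 2.2 Redundancies

For a direction $v\in\mathbb R^p$, define the *residual* $S_b=S_b(\theta,v)$ at the cut after gate $b$ by

$$S_0=0,\qquad S_b=R_bS_{b-1}R_b^\dagger+v_bH_b.\tag{3}$$

The product rule gives $S_p=2i\,\mathrm dU_\theta(v)U^\dagger$. Hence the unitary Jacobian $\kappa_\theta(v)=U^\dagger\mathrm dU_\theta(v)$ and the Jacobian of the measurement map $\Phi(\theta)=U^\dagger MU$ are

$$\kappa_\theta(v)=-\tfrac i2U^\dagger S_pU,\qquad \mathrm d\Phi_\theta(v)=\tfrac i2U^\dagger[S_p,M]U.\tag{4}$$

To treat both, fix a subspace $\mathcal Z\subseteq\mathrm{Herm}(d)$ of dimension $c$.

**Definition 2.1.** *The space of* redundancies *at $\theta$ is*
$$\mathcal N(\theta)=\{v\in\mathbb R^p:S_p(\theta,v)\in\mathcal Z\}.$$
*The* effective dimension *is $r=p-\min_\theta\dim\mathcal N(\theta)$. A point is* regular *if it attains this minimum, and* singular *otherwise.*

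By analyticity, the regular points form a dense open set of full measure.

The main case is $\mathcal Z=0$, in which $\mathcal N(\theta)=\ker\kappa_\theta$. For Pauli circuits we always take $\mathcal Z=\operatorname{span}\mathcal C$, where $\mathcal C$ is a set of $c$ Pauli strings with an efficient membership test. In particular, $\mathcal C$ may consist of the nonidentity strings commuting with given Pauli readouts $M_1,\dots,M_k$. By (4), $\mathcal N(\theta)$ is then the kernel of their joint measurement Jacobian.

The next two examples have $\mathcal Z=0$.

**Example 2.2** (A redundancy through the whole circuit)**.** Let $Q_0,\dots,Q_k$ be distinct strings such that consecutive ones anticommute. In time order, take the generators
$$Q_0,\quad (Q_1,Q_0),\quad (Q_2,Q_1),\quad\dots,\quad (Q_k,Q_{k-1}),\quad Q_k,$$
and let $(x_j,y_j)$ be the angles of the $j$-th pair. No two gates can be merged. Suppose the residual entering pair $j$ is $\gamma Q_{j-1}$. If $v$ has entries $(\gamma\sin x_j\cot y_j,\,-\gamma\cos x_j)$ on this pair, then by (2) the outgoing residual is $\gamma(\sin x_j/\sin y_j)Q_j$. This gives a redundancy with
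$$v_p=-v_1\prod_{j=1}^k\frac{\sin x_j}{\sin y_j}.$$
Nonconsecutive strings are unconstrained, so the gates may generate an exponentially large Lie algebra.

**Example 2.3** (No regular Clifford point)**.** Take the generators $Z_1,Y_1,Z_1,Z_1Z_2,X_1,X_1Z_2$. When $\sin\theta_2\ne0$, the six Jacobian columns, transported to cut 4, have the same span as
$$Z_1,\quad Z_1Z_2,\quad X_1,\quad X_1Z_2,\quad \sin\theta_4\,Y_1Z_2,\quad\cos\theta_4\,Y_1.$$
When $\sin\theta_2=0$, the first three columns are dependent. Thus $r=6$, but the rank is at most 5 whenever all angles are multiples of $\pi/2$.

## 3 SPARSITY OF REDUNDANCIES

We collect the residuals of all redundancies at all regular points into one space,

$$\mathcal R_b=\operatorname{span}\{S_b(\theta,v):\theta\text{ regular},\ v\in\mathcal N(\theta)\}.\tag{5}$$

Without the condition $v\in\mathcal N(\theta)$, this span is typically exponentially large.

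**Theorem 3.1** (Redundancies occupy a fixed small space)**.** *For every circuit* (1)*, every $\mathcal Z$, and every cut $b$,*
$$\dim\mathcal R_b\le b\,(p-b+c).$$

The proof is in Appendix B.1.1. It assumes nothing about the generators or the fixed gates. For Pauli circuits, a sign symmetry turns this dimension bound into a support bound.

**Theorem 3.2** (Pauli sparsity)**.** *In a Pauli circuit, each $\mathcal R_b$ is spanned by Pauli strings. Hence, at each cut, one set of at most $(p+c)^2/4$ strings contains the support of $S_b(\theta,v)$ for every regular $\theta$ and every $v\in\mathcal N(\theta)$.*

The proof is in Appendix B.1.2. The bound does not depend on $n$. At a regular point with $\mathcal Z=0$, a residual that has spread over more than $p^2/4$ strings can never be cancelled by the remaining gates.

## 4 EXACT CLASSICAL COMPUTATION

### 4.1 The Kernel Algorithm

Theorem 3.2 does not identify the relevant strings, and the algorithm does not need to know them. It propagates the residual symbolically, as $\sum_Q\ell_Q(v)Q$ with linear forms $\ell_Q$ in the unknown $v$. It discards a string only when the coefficient of that string must vanish on every sparse residual.

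**Algorithm 1.** The input is a Pauli circuit and the numbers $\cos\theta_a,\sin\theta_a$. Set $s=\lceil(p+c)^2/4\rceil$. Begin with an empty table $Q\mapsto\ell_Q$ and an empty list $\mathcal K$ of linear forms. For $b=1,\dots,p$, perform two steps.

1. *Propagate.* Conjugate $\sum_Q\ell_Q(v)Q$ by $R_b$ using (2), add $v_bP_b$, and collect terms.
2. *Prune.* Create empty bins $B_1,\dots,B_s$. Place each stored string $Q$ in the first bin whose current forms do not span $\ell_Q$. If there is no such bin, delete $Q$ from the table and append $\ell_Q$ to $\mathcal K$.

Finally, append $\ell_Q$ to $\mathcal K$ for every stored $Q\notin\mathcal C$. Return the common kernel $\widehat{\mathcal N}(\theta)$ of $\mathcal K$.

**Theorem 4.1** (Exact kernel in polynomial time)**.** *For every Pauli circuit, the following hold.*

*(i) At every $\theta$, we have $\widehat{\mathcal N}(\theta)\subseteq\mathcal N(\theta)$ and $\dim\widehat{\mathcal N}(\theta)\ge p-r$. In particular, $\widehat{\mathcal N}(\theta)=\mathcal N(\theta)$ at every regular point.*

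*(ii) Algorithm 1 uses $O(sp^4\log 2s)$ arithmetic operations and zero tests, and $O(sp^2)$ operations on Pauli strings. For rational sines and cosines, its bit complexity is polynomial in $c$ and the input length.*

*(iii) A randomized classical algorithm computes $r$ with probability at least $1-\eta$ in time $\mathrm{poly}(n,p,c,\log(1/\eta))$. Its answer never exceeds $r$.*

The proof is in Appendix B.2.1. For the unitary Jacobian, $c=0$ and the arithmetic cost is $O(p^6\log p)$. The measurement Jacobian is computed in polynomial time whenever $c$ is polynomial. This holds, for example, when $X_j$ and $Z_j$ are read out on all but $O(\log p)$ qubits.

### 4.2 Pruning and Training Cost

For the rest of the main text, $\mathcal Z=0$. Let $r_b$ be the effective dimension of the first $b$ gates, with $r_0=0$.

**Corollary 4.2** (Optimal pruning)**.** *Let $U'$ be obtained from a Pauli circuit $U$ by deleting every gate $b$ with $r_b=r_{b-1}$.*

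*(i) $U'$ has exactly $r$ rotations and is computable in randomized polynomial time.*

*(ii) The images of $U'$ and $U$ have the same Zariski closure. Moreover, the image of $U'$ contains $U(O)$ for some nonempty open $O\subseteq\mathbb R^p$.*

*(iii) No $C^1$ family of unitaries with fewer than $r$ parameters contains $U(O)$ for any nonempty open $O$, even up to global phases.*

The real image of $U'$ is not claimed to be the entire real image of $U$.

The *accessible dimension* of an arrangement of two-qubit gates is the dimension of the set of unitaries obtained as these gates range over $\mathrm{SU}(4)$ (Haferkamp et al., 2022).

**Corollary 4.3** (Accessible dimension)**.** *The accessible dimension of any arrangement of $m$ two-qubit gates on $n$ qubits is computable in randomized time $\mathrm{poly}(n,m)$.*

The kernel also reduces the number of derivatives that must be measured. Write $F(\theta)=\operatorname{tr}(\rho\,U^\dagger MU)$.

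**Corollary 4.4** (Gradient reconstruction)**.** *For a Pauli circuit and any $\theta$, polynomially many classical operations produce an index set $J$ with $|J|\le r$ and a matrix $T$ such that*
$$\nabla F(\theta)=T\,(\nabla F(\theta))_J$$
*for every input $\rho$ and every observable $M$. Hence $2r$ parameter-shift settings determine the full gradient.*

The three corollaries are proved in Appendix B.2.2. The last one counts circuit settings and makes no claim about the number of shots.

### 4.3 Input States and Readouts

An input state or a readout can hide further directions. For every Pauli circuit, a sufficiently spread-out choice hides none.

**Theorem 4.5** (Typical inputs and readouts)**.** *Fix a Pauli circuit, and let $Q,Q'$ range over nonidentity strings.*

*(i) Let $\psi$ be a random pure state with $\mathbb E\langle\psi|Q|\psi\rangle^2\le\delta$ for all $Q$. With probability at least $1-p(p+1)\delta$, the quantum Fisher information matrix of $U(\theta)\psi$ has kernel $\ker\kappa_\theta$ for almost every $\theta$.*

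*(ii) Let $M$ be a random observable with $M^2=I$ and $\mathbb E\,|d^{-1}\operatorname{tr}(QMQ'M)|^2\le\delta$ for all $Q,Q'$. With probability at least $1-p^2\delta$, we have $\ker\mathrm d\Phi_\theta=\ker\kappa_\theta$ for almost every $\theta$.*

*(iii) Let $M=\sum_{j=1}^km_jM_j$, with independent uniformly random strings $M_j$ and nonzero real $m_j$. The conclusion of (ii) holds with probability at least $1-p2^{-k}-p^2k^24^{-n}$.*

Haar-random states and uniformly random stabilizer states satisfy (i) with $\delta=1/(2^n+1)$. The randomness can also come from the circuit's own angles.

**Corollary 4.6** (Fixed inputs and readouts)**.** *Suppose the first $h$ gates, with random angles, turn a given pure input into an ensemble satisfying (i) with $\delta<1/(p(p+1))$. Then the generic rank of the quantum Fisher information lies in $[r-h,r]$. Likewise, suppose the last $h$ gates turn a given Pauli readout into an ensemble satisfying (ii) with $\delta<1/p^2$. Then the generic rank of the measurement Jacobian lies in $[r-h,r]$.*

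Both statements are proved in Appendix B.2.3.

## 5 HARDNESS OUTSIDE THE HYPOTHESES

Call $\theta$ *rational* if every $\tan(\theta_a/2)$ is rational. Its sines and cosines are then rational.

**Theorem 5.1.** *The following hold for circuits of Clifford gates and Pauli rotations.*

*(i) (Shared parameters.) If a parameter may occur in several gates, it is NP-hard to decide whether $U$ is nonconstant up to phase, even with one parameter. Hence minimizing the number of parameters is NP-hard.*

*(ii) (Singular points.) If $\ker\kappa_\theta$ can be computed in polynomial time at every rational point of every Pauli circuit, then $\mathrm P=\mathrm{NP}$.*

*(iii) (The Gram matrix.) If the Gram matrix of the columns of $\kappa_\theta$ can be computed exactly in polynomial time at every regular rational point of every Pauli circuit, then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

The proof is in Appendix B.3. The hardness of parameter minimization in (i) was conjectured by van de Wetering et al. (2025, Section 2), who proved it for circuits with postselection. Part (iii) shows that Algorithm 1 finds the kernel of a $p\times p$ matrix whose entries are hard to compute at the same points.

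## 6 CONCLUSION

Generic redundancies of a Pauli circuit pass through only quadratically many Pauli strings at each time step. This makes the unitary Jacobian kernel, and with it the effective dimension, exactly computable on a classical machine for a universal class of circuits.

The main remaining case is one worst-case Pauli readout or input state. There the stabilizer has exponential dimension, and Theorem 3.1 gives no useful bound. We also do not know whether the quadratic bound is attained, or whether a regular point can be found deterministically in polynomial time. The algorithm uses exact arithmetic, and its floating-point stability has not been analyzed.

# Appendix

## A RELATED WORK

**Effective dimension.** Funcke et al. (2021) identify redundant parameters through the state Jacobian and estimate its Gram matrix on quantum hardware. Haug et al. (2021) and Larocca et al. (2023) use the rank of the quantum Fisher information. Wierichs et al. (2025) test the rank of the unitary Jacobian by dense numerical computation. Evaluation at Clifford points gives lower bounds on generic ranks (Haferkamp et al., 2022; Seksaria et al., 2026).

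The closest structural results are those of Anonymous (2026), for commuting and two-layer circuits. They include directions hidden by a single fixed readout, which Theorem 4.1 does not handle in polynomial time. Corollary 4.4 uses the gradient reconstruction of that paper.

**Parameter optimization.** Van de Wetering et al. (2025) and Vandaele et al. (2024) prove optimality results for rotation merging in Clifford circuits with unshared parameters. The former work allows affine parameter maps that do not duplicate a parameter, and explicitly excludes Euler-angle rewrites. Corollary 4.2 accounts for all nonlinear redundancies, under a weaker notion of circuit equivalence.

**Classical simulation.** Pauli propagation is exponentially expensive in general (Nemkov et al., 2023), and its truncated versions give approximations (Angrisani et al., 2024). Exact Lie-algebraic simulation requires a small invariant operator space (Goh et al., 2023). Algorithm 1 needs no such space, and its truncation makes no error on the generic kernel.

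**Techniques.** The proof of Lemma B.1 resembles classical arguments about separately polynomial functions (Palais, 1978). Pauli sign symmetries of PQCs are well known (Fontana et al., 2022). The bins adapt the disjoint information sets of the Brouwer–Zimmermann algorithm (see Grassl, 2006) and the sparse certificates of Nagamochi & Ibaraki (1992). Layerwise compression of linear constraints follows the pattern of Raz & Shpilka (2005). The Zariski-closure argument for pruning is standard, and Li (2022) uses a similar one for circuits. The hardness proof uses the commutator construction of Barrington (1989), in a one-qubit form as in Ablayev et al. (2002), and interpolation along random lines (Lipton, 1991).

## B THEORETICAL PROOFS

We repeatedly use the fact that a nonzero real analytic function on $\mathbb R^k$ is nonzero on a dense open set of full measure.

### B.1 Proofs for Section 3

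#### B.1.1 Proof of Theorem 3.1

**Lemma B.1** (Independently moving subspaces)**.** *Let $V$ be a finite-dimensional Euclidean space. Let $A(\alpha):\mathbb R^k\to V$ and $B(\beta):\mathbb R^l\to V$ be linear maps depending analytically on $\alpha$ and $\beta$, which range independently over Euclidean spaces. Let $\Omega$ be the set on which $T=[A(\alpha),-B(\beta)]$ has maximal rank. Then*
$$\dim\sum_{(\alpha,\beta)\in\Omega}\big(\operatorname{im}A(\alpha)\cap\operatorname{im}B(\beta)\big)\le kl.$$

*Proof.* We first parametrize the intersections analytically. Let $\varrho$ be the maximal rank of $T$, and put $G=T^\top T$. Then
$$\det(xI-G)=x^{k+l-\varrho}q(x),$$
where the coefficients of the polynomial $q$ are analytic in $(\alpha,\beta)$.

On $\Omega$, the roots of $q$ are the nonzero eigenvalues of $G$. Since $G$ is symmetric, $q(G)$ is then a nonzero multiple of the orthogonal projector onto $\ker T$. Outside $\Omega$, every eigenvalue of $G$ is a root of $q$, so $q(G)=0$. In both cases $Tq(G)=0$. Therefore
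$$\sigma(\alpha,\beta):=[A(\alpha),0]\,q(G)=[0,B(\beta)]\,q(G)$$
is an analytic family of linear maps. Its image is $\operatorname{im}A(\alpha)\cap\operatorname{im}B(\beta)$ on $\Omega$, and is zero elsewhere.

For each $\alpha$, set
$$L(\alpha)=\sum_\beta\operatorname{im}\sigma(\alpha,\beta)\subseteq\operatorname{im}A(\alpha).$$
Let $m\le k$ be the largest value of $\dim L(\alpha)$, attained at $\alpha_0$. Choose $\beta_1,\dots,\beta_m$ and vectors $x_1,\dots,x_m$ such that the vectors $\sigma(\alpha_0,\beta_j)x_j$ are independent.

The Gram determinant of the vectors $\sigma(\alpha,\beta_j)x_j$ is analytic in $\alpha$ and nonzero at $\alpha_0$. They are therefore independent for a dense set of $\alpha$. For these $\alpha$ they form a basis of $L(\alpha)$, by maximality of $m$. The $j$-th vector lies in $\operatorname{im}B(\beta_j)$, so
$$L(\alpha)\subseteq V_0:=\sum_{j=1}^m\operatorname{im}B(\beta_j).$$
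The space $V_0$ does not depend on $\alpha$ and has dimension at most $kl$. By continuity, $\operatorname{im}\sigma(\alpha,\beta)\subseteq V_0$ for all $(\alpha,\beta)$. □

*Proof of Theorem 3.1.* Split $\theta=(\alpha,\beta)$ and $v=(v^-,v^+)$ after the $b$-th coordinate. Put $A(\alpha)v^-=S_b(\theta,v)$.

Recursion (3) can be run backwards, as $S_{a-1}=R_a^\dagger(S_a-v_aH_a)R_a$. For $z\in\mathcal Z$, let $B(\beta)(v^+,z)$ be the operator reached at cut $b$ by running it backwards from $S_p=z$. This is a linear map on a space of dimension $p-b+c$, and it depends only on $\beta$.

The equation $A(\alpha)v^-=B(\beta)(v^+,z)$ holds exactly when $S_p(\theta,v)=z$. Thus $\ker[A,-B]$ is isomorphic to $\mathcal N(\theta)$, and $\Omega$ is the set of regular points. Moreover,
$$\{S_b(\theta,v):v\in\mathcal N(\theta)\}=\operatorname{im}A(\alpha)\cap\operatorname{im}B(\beta).$$
Lemma B.1 gives the bound. □

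#### B.1.2 Proof of Theorem 3.2

*Proof.* Fix a Pauli string $W$, and define signs $\varepsilon_a$ by $WP_aW=\varepsilon_aP_a$. Write $\varepsilon\theta$ and $\varepsilon v$ for coordinatewise products. Since $WR_a(\theta_a)W=R_a(\varepsilon_a\theta_a)$, induction in (3) gives

$$W\,S_b(\theta,v)\,W=S_b(\varepsilon\theta,\varepsilon v).\tag{6}$$

Conjugation by $W$ preserves $\mathcal Z=\operatorname{span}\mathcal C$. Hence $\mathcal N(\varepsilon\theta)=\varepsilon\mathcal N(\theta)$, and $\varepsilon\theta$ is regular whenever $\theta$ is. By (5) and (6), $\mathcal R_b$ is invariant under every Pauli conjugation.

Any subspace with this invariance is spanned by Pauli strings. To see this, write $WQW=\chi_Q(W)Q$. Distinct strings give distinct characters $\chi_Q$ of the Pauli group modulo phases. For $S=\sum_Qs_QQ$, orthogonality of characters gives
$$4^{-n}\sum_W\chi_Q(W)\,WSW=s_QQ.$$
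So the subspace contains every string in the support of any of its elements.

The number of strings in $\mathcal R_b$ is therefore $\dim\mathcal R_b\le b(p-b+c)\le(p+c)^2/4$. □

### B.2 Proofs for Section 4

#### B.2.1 Proof of Theorem 4.1

*Proof.* (i) Let $\mathcal K_b$ be the list of forms after round $b$.

*The output consists of redundancies.* We claim that if $\mathcal K_b$ annihilates $v$, then after round $b$,

$$S_b(\theta,v)=\sum_{Q\text{ stored}}\ell_Q(v)\,Q.\tag{7}$$

This holds for $b=0$. The propagation step reproduces (3), so (7) holds before pruning whenever $\mathcal K_{b-1}$ annihilates $v$. Pruning removes only terms whose forms enter $\mathcal K_b$, and these terms vanish at $v$. This proves the claim. The constraints appended at the end then force $S_p(\theta,v)\in\mathcal Z$. Hence $\widehat{\mathcal N}(\theta)\subseteq\mathcal N(\theta)$.

*No sparse redundancy is lost.* Let $v\in\mathcal N(\theta)$, and suppose every $S_b(\theta,v)$ has support of size at most $s$. Assume inductively that $\mathcal K_{b-1}$ annihilates $v$. Then (7) holds before pruning in round $b$, so at most $s$ stored strings have forms that are nonzero at $v$.

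Suppose a string $Q$ is deleted in this round although $\ell_Q(v)\ne0$. The form $\ell_Q$ lies in the span of each of the $s$ bins. Each bin therefore contains a string whose form is nonzero at $v$. The bins are disjoint and do not contain $Q$, so there are at least $s+1$ such strings. This is a contradiction.

Thus $\mathcal K_b$ annihilates $v$. Since $S_p(\theta,v)\in\operatorname{span}\mathcal C$, the final constraints also vanish at $v$. Hence $v\in\widehat{\mathcal N}(\theta)$.

*There are enough sparse redundancies.* Given any $\theta$, choose regular points $\theta^{(j)}\to\theta$. By compactness of the Grassmannian, a subsequence of the spaces $\mathcal N(\theta^{(j)})$ converges to a space $\mathcal N_\infty$ of dimension $p-r$. By continuity, each $v\in\mathcal N_\infty$ belongs to $\mathcal N(\theta)$ and satisfies $S_b(\theta,v)\in\mathcal R_b$ for all $b$. By Theorem 3.2, these residuals have support of size at most $s$. Therefore $\mathcal N_\infty\subseteq\widehat{\mathcal N}(\theta)$.

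(ii) The forms in a bin are independent, so a bin holds at most $p$ strings. The table has at most $sp$ entries after pruning, and at most $2sp+1$ after propagation.

A form enters $B_j$ only if it lies in the span of each earlier bin. The spans of the bins are consequently nested and decreasing at all times. Binary search finds the correct bin with $O(\log 2s)$ span tests. We keep an echelon basis for each bin and for $\mathcal K$, so each test or update costs $O(p^2)$ operations. Summing over $O(sp)$ strings and $p$ rounds gives the stated counts.

Now suppose $\cos\theta_a$ and $\sin\theta_a$ have common denominator $D_a$. Every coefficient in the table has denominator dividing $\prod_aD_a$. For fixed $a$, the vector $(\ell_Q(e_a))_Q$ is created with norm one in round $a$. Afterwards it is only rotated or truncated, so its entries have modulus at most one. All forms thus have polynomial bit length. Exact Gaussian elimination on them takes polynomial time (Edmonds, 1967).

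(iii) Put $t_a=\tan(\theta_a/2)$. By (2), each Pauli coefficient of $S_p(\theta,e_a)$ is affine in each pair $(\cos\theta_b,\sin\theta_b)$. After multiplication by $\prod_b(1+t_b^2)$, it is a polynomial in $t$ of total degree at most $2p$.

Consider the matrix of these polynomials, with rows indexed by the strings outside $\mathcal C$. It has a nonzero $r\times r$ minor, of degree at most $2p^2$. Wherever this minor is nonzero, $\theta$ is regular.

The Schwartz–Zippel lemma states that a nonzero polynomial of total degree $D$ vanishes with probability at most $D/N$ when its variables are drawn independently and uniformly from sets of size $N$ (Schwartz, 1980). Draw each $t_a$ from $\{1,\dots,N\}$, with $N=\lceil2p^2/\eta\rceil$, and return $p-\dim\widehat{\mathcal N}(\theta)$. By (i), the answer is at most $r$, and it equals $r$ with probability at least $1-\eta$. □

#### B.2.2 Proofs of Corollaries 4.2–4.4

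*Proof of Corollary 4.2.* (i) Adding a gate adds one Jacobian column and conjugates the others. Hence $r_b-r_{b-1}\in\{0,1\}$, and exactly $r$ gates are kept. Applying Theorem 4.1(iii) to each prefix, with error $\eta/p$, identifies them.

(ii) We use two facts from Bochnak et al. (1998, Section 2.8). A semialgebraic set has the same dimension as its Zariski closure. A proper algebraic subset of an irreducible real algebraic set has smaller dimension.

Let $\mathcal X_b$ be the real Zariski closure of the image of the first $b$ gates. That image is a polynomial image of a product of circles, so it is semialgebraic, and its dimension is the maximal Jacobian rank $r_b$. Thus $\dim\mathcal X_b=r_b$. The set $\mathcal X_b$ is irreducible, because analytic functions on $\mathbb R^b$ form an integral domain. Setting $\theta_b=0$ shows that $\mathcal X_{b-1}\subseteq\mathcal X_b$. Therefore $r_b=r_{b-1}$ implies $\mathcal X_b=\mathcal X_{b-1}$.

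Let $\mathcal X_b'$ be the corresponding closure for the retained gates among the first $b$. Assume $\mathcal X'_{b-1}=\mathcal X_{b-1}$. If gate $b$ is deleted, then $\mathcal X'_b=\mathcal X_{b-1}=\mathcal X_b$. If it is kept, both $\mathcal X_b'$ and $\mathcal X_b$ are the Zariski closure of $\bigcup_tR_b(t)\mathcal X_{b-1}$. By induction, $\mathcal X_p'=\mathcal X_p$. In particular, $U'$ has effective dimension $r$.

Choose $\theta^\circ$ with the deleted angles equal to zero and the retained angles regular for $U'$. This point is regular for $U$. By the constant rank theorem, $U$ factors near $\theta^\circ$ as a submersion $\pi$ to $\mathbb R^r$ followed by an embedding. On the slice where the deleted angles vanish, $\pi$ is a local diffeomorphism. Hence $U'$ attains $U(\theta)$ for all $\theta$ near $\theta^\circ$.

(iii) A nonempty open set $O$ contains a regular point, so $U(O)$ contains an $r$-dimensional submanifold of $\mathrm{SU}(d)$. Its image modulo phases has positive $r$-dimensional Hausdorff measure. A $C^1$ family with fewer than $r$ parameters has an image of zero $r$-dimensional measure. □

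*Proof of Corollary 4.3.* Up to phase, every two-qubit gate has the form
$$(A_1\otimes A_2)\,e^{i(aXX+bYY+cZZ)}\,(A_3\otimes A_4),\qquad A_j\in\mathrm{SU}(2)$$
(Khaneja & Glaser, 2001). With Euler angles for the $A_j$, this is a fixed sequence of 15 Pauli rotations. Substitution gives a Pauli circuit with $15m$ gates. Its image agrees with the set in question up to finitely many phases, since all gates have determinant one. Its effective dimension is therefore the accessible dimension, and Theorem 4.1(iii) applies. □

*Proof of Corollary 4.4.* By (4) and Theorem 4.1(i), every gradient lies in $\widehat{\mathcal N}(\theta)^\perp$, which has dimension at most $r$. Let the columns of a matrix $B$ be a basis of this space. Choose rows $J$ such that $B_J$ is invertible, and set $T=BB_J^{-1}$. If $\nabla F=Bx$, then $(\nabla F)_J=B_Jx$, which gives the identity. Each selected derivative equals
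$$\tfrac12\big[F(\theta+\tfrac\pi2e_a)-F(\theta-\tfrac\pi2e_a)\big]$$
by the parameter-shift rule (Schuld et al., 2019). □

#### B.2.3 Proofs of Theorem 4.5 and Corollary 4.6

**Lemma B.2** (Degeneration to Pauli strings)**.** *Let $D_\theta(v)$ denote either $S_p(\theta,v)$ or $U^\dagger S_p(\theta,v)U$. There is a set $\mathcal E$ of $r$ nonidentity strings with the following property. If a real linear map $\Lambda$ on $\mathrm{Herm}(d)$ is injective on $\operatorname{span}\mathcal E$, then $\ker(\Lambda D_\theta)=\ker\kappa_\theta$ for almost every $\theta$.*

*Proof.* Choose indices $a_1,\dots,a_r$ such that
$$\omega(\theta)=D_\theta(e_{a_1})\wedge\dots\wedge D_\theta(e_{a_r})=\sum_\mu\omega_\mu\theta^\mu$$
is not identically zero, where the sum is the Taylor series at the origin.

Equation (6) holds for both choices of $D$, because $WU(\theta)W=U(\varepsilon\theta)$. Conjugation by $W$ therefore sends $\omega(\theta)$ to $(\prod_j\varepsilon_{a_j})\,\omega(\varepsilon\theta)$. Comparing coefficients, it sends each $\omega_\mu$ to $\pm\omega_\mu$.

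Take positive, rationally independent weights $w_a$, and put $\theta_a(t)=t^{w_a}$. Among the nonzero coefficients, a unique $\mu$ minimizes $w\cdot\mu$. Then $t^{-w\cdot\mu}\omega(\theta(t))\to\omega_\mu$ as $t\downarrow0$. Decomposable vectors form a closed cone. Hence $\omega_\mu$ represents an $r$-dimensional subspace, which is the limit of $\operatorname{im}D_{\theta(t)}$.

This subspace is invariant under Pauli conjugation and consists of traceless matrices. As in Appendix B.1.2, it is spanned by a set $\mathcal E$ of $r$ nonidentity strings.

If $\Lambda$ is injective on $\operatorname{span}\mathcal E$, it is injective on $\operatorname{im}D_{\theta(t)}$ for small $t>0$. So $\Lambda D_\theta$ has rank $r$ at some point, and hence almost everywhere. At such points its kernel equals $\ker D_\theta=\ker\kappa_\theta$. □

*Proof of Theorem 4.5.* In each part, $\mathcal E$ depends only on the circuit.

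(i) The kernel of the quantum Fisher information consists of those $v$ for which $\mathrm dU_\theta(v)\psi$ is proportional to $U\psi$. It equals $\ker(\Lambda D_\theta)$ for
$$D_\theta=U^\dagger S_pU,\qquad\Lambda(K)=(I-|\psi\rangle\langle\psi|)K\psi.$$
By Lemma B.2, it suffices that the vectors $Q\psi$, for $Q\in\mathcal E\cup\{I\}$, be complex-linearly independent. Write their Gram matrix as $I+\Delta$. Up to phase, each off-diagonal entry is the expectation of a nonidentity string. Hence $\mathbb E\|\Delta\|_F^2\le r(r+1)\delta$. By Markov's inequality, $\|\Delta\|_F<1$ with the stated probability, and then $I+\Delta$ is invertible.

(ii) Take $D_\theta=S_p$ and $\Lambda(S)=[S,M]$, as in (4). Since $M^2=I$,
$$\frac1{2d}\operatorname{tr}\big([Q,M]^\dagger[Q',M]\big)=\mathbf 1_{Q=Q'}-\frac1d\operatorname{tr}(QMQ'M).$$
The normalized Gram matrix of the commutators, for $Q\in\mathcal E$, is thus $I-\Delta$ with $\mathbb E\|\Delta\|_F^2\le r^2\delta$. Conclude as in (i).

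(iii) Use the same $D_\theta$ and $\Lambda$. The commutator $[Q,M]$ is the sum of $2m_jQM_j$ over those $M_j$ that anticommute with $Q$. The probability that this sum is empty for some $Q\in\mathcal E$ is at most $r2^{-k}$. The probability that two of the $rk$ products $QM_j$ agree up to phase is at most $r^2k^24^{-n}$. Outside these events, the commutators are nonzero and have disjoint supports. They are therefore independent. □

*Proof of Corollary 4.6.* The upper bounds follow from (4). Removing the first or last $h$ gates removes $h$ Jacobian columns, up to a common conjugation. The remaining circuit therefore has effective dimension at least $r-h$.

Apply Theorem 4.5 to this remaining circuit. Its conclusion holds with positive probability, and hence for some choice of the $h$ removed angles. With those angles fixed, the other parameters already give rank at least $r-h$ at some point. □

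### B.3 Proof of Theorem 5.1

*Proof.* Take a 3-CNF formula with three distinct variables in each clause. By repeating clauses, assume their number $m$ is a power of two. Use one qubit for each variable and one target qubit.

*The construction.* Let $\Pi_j$ project onto the assignments satisfying clause $j$. Then $8\Pi_j$ is $7I$ plus seven signed $Z$-strings. For $\sigma\in\{X,Y,Z\}$ acting on the target, the unitary
$$V_{\{j\},\sigma}(t)=\exp(-4it\,\Pi_j\otimes\sigma)$$
is thus a product of 14 commuting Pauli rotations with angles $\pm t$. Negative signs can be produced by Clifford conjugation.

For a dyadic block $J$ of clauses with halves $J'$ and $J''$, and a cyclic ordering $(\sigma,\sigma',\sigma'')$ of $(X,Y,Z)$, define
$$V_{J,\sigma}=V_{J',\sigma'}\,V_{J'',\sigma''}\,V_{J',\sigma'}^{-1}\,V_{J'',\sigma''}^{-1}.$$
The circuit $V=V_{\{1,\dots,m\},Z}$ has $14m^2$ rotations.

Each $V_{J,\sigma}$ is block diagonal over assignments $x$. If $x$ violates a clause in $J$, its block is the identity for all $t$, by induction. If $x$ satisfies every clause in $J$, we claim its block is

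$$I-i\lambda_{|J|}\,t^{|J|}\sigma+O(t^{|J|+1}),\qquad\lambda_1=4,\quad\lambda_{2q}=2\lambda_q^2.\tag{8}$$

Indeed, for $A,B=O(t^q)$, the group commutator of $I+A$ and $I+B$ is $I+[A,B]+O(t^{3q})$. Since $[\sigma',\sigma'']=2i\sigma$, equation (8) follows by induction.

(i) If the formula is unsatisfiable, then $V(t)=I$ for all $t$, and no parameter is needed. If it is satisfiable, then $V(0)=I$, while (8) shows that $V(t)$ is nonscalar for small $t\ne0$. In that case one parameter is needed.

(ii) Give each rotation of $V$ its own parameter, and add an $X$ rotation on the target at each end. Let $\theta(t)$ have both end angles zero and the inner angles $\pm t$ as above. By (3),
$$e_1-e_p\in\ker\kappa_{\theta(t)}\iff V(t)XV(t)^\dagger=X.$$
For an unsatisfiable formula this always holds. For a satisfiable formula, (8) shows that some entry of $V(t)XV(t)^\dagger-X$ is a nonzero trigonometric polynomial. Its degree is at most $14m^2$, so it has at most $28m^2$ zeros modulo $2\pi$. Testing the points $\tan(t/2)=1,\dots,28m^2+1$ therefore decides satisfiability.

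(iii) For the circuit in (ii), put
$$g(\theta)=d^{-1}\operatorname{tr}\big(S_p(\theta,e_1)\,S_p(\theta,e_p)\big).$$
This is a fixed multiple of a Gram entry. Both operators are Hermitian involutions, so $g(\theta)=1$ exactly when $e_1-e_p\in\ker\kappa_\theta$. In the coordinates $\tau_a=\tan(\theta_a/2)$, the function $\tilde g=g\prod_a(1+\tau_a^2)$ is a polynomial of degree at most $2p$.

Let $\tau^\circ$ be one of the rational points used in (ii), and draw $u$ uniformly from $\{1,\dots,N\}^p$. For each $j=1,\dots,2p+1$, the point $\tau^\circ+ju$ is regular with probability at least $1-2p^2/N$, as in Appendix B.2.1. If all these points are regular, the assumed algorithm evaluates $\tilde g$ at them, and interpolation in $j$ gives $\tilde g(\tau^\circ)$.

For polynomially large $N$, all the tests in (ii) are then answered correctly with probability at least $2/3$. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. □
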